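# On the almost sure convergence of CARA procedures in linear models: a sharp integral test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how fast the target of a covariate-adjusted response-adaptive procedure may approach 0 or 1 if the allocation proportion is to converge to it. We consider two treatments with separate linear models fitted by least squares. Errors and covariates have finite fourth moments, and the covariates do not concentrate near hyperplanes. Suppose that the downcrossing of the rule is continuous and stays at distance at least $e^{-\omega(r)}$ from 0 and 1 when the estimate has norm at most $r$. We prove that the allocation proportion converges almost surely to the intended limit, at every parameter value, if $\int^\infty r\,dr/\omega(r)=\infty$. Logistic and probit rules pass this test. Whenever the integral is finite, we construct procedures that, with positive probability, give a vanishing share of the patients to one of two identical treatments. The first uses one normal covariate, allows normal errors, and reads the size and mean covariate of one arm as well as the estimate. The second is a smooth function of the estimate and the current covariates alone, in a model with four Student covariates and errors of modulus between 1 and 2. It shows that a convergence theorem of Baldi Antognini and Zagoraiou needs an additional hypothesis.

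**Keywords:** CARA procedures; downcrossing; integral test; least squares; sequential allocations.

## 1. Introduction

Covariate-Adjusted Response-Adaptive (CARA) procedures assign each patient of a clinical trial on the basis of the accrued data and of the patient's own prognostic factors. Early proposals pass an estimated treatment difference through a logistic or probit link [3, 13]. Zhang, Hu, Cheung and Chan [15] gave a general theory for *plug-in* rules, under which the allocation probability is a fixed function of the current estimate and covariate. Recent work combines such rules with covariate balancing [4, 16].

Any theory of these designs must exclude a vicious circle, in which a poor estimate makes one treatment rare and the few patients who receive it fail to correct the estimate. Without covariates, the responses in each arm form an i.i.d. sample and the circle is easily broken (see, e.g., [1]). With covariates, the rule also selects the points at which each regression is observed. The theory in [15] assumes a bounded parameter space, and that in [16] assumes a martingale representation of the estimator.

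Baldi Antognini and Zagoraiou [2] proposed a more general approach, built on the downcrossings of Hill, Lane and Sudderth [6]. Their Theorem 5.1 asserts that the allocation proportion converges to the downcrossing of the covariate-averaged rule, evaluated at the true parameter. It requires a decreasing rule, a continuous downcrossing and an estimator that is consistent under i.i.d. sampling. It does not bound the parameter space.

In this paper we determine how far that statement holds for least squares in linear models, under the moment and non-concentration conditions of Section 2. The answer depends on the tails of the downcrossing. Tails of order $\exp(-r^2\log r)$ guarantee convergence, while tails of order $\exp\{-r^2(\log r)^{1+c}\}$, $c>0$, do not. The exact boundary is an integral test, and it cannot be improved even for smooth plug-in rules. Thus the boundedness assumption of [15] can be removed for the usual links, as far as strong consistency in these models is concerned, but Theorem 5.1 of [2] is false as stated.

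The closest earlier work on the underlying mechanism belongs to stochastic regression. Lai and Robbins [9] and Lai and Wei [10] showed that least squares can be inconsistent when adaptive design points cluster. Nassiri-Toussi and Ren [11] showed that it can diverge at exceptional parameter values. Our examples use the same clustering idea. What we add is the exact speed at which the estimate can escape, and the realization of that speed by allocation rules, which can only accept or decline the patients who arrive.

Section 2 fixes the notation. Section 3 gives the convergence theorem and Section 4 the matching examples. Section 5 relates the results to stochastic regression. The proofs of the theorems are in the Appendix.

## 2. Notation

Patients arrive with i.i.d. covariates $Z_i$, and $X_i=f(Z_i)\in\mathbb R^d$ for a known $f$. Let $\delta_i=1$ if patient $i$ receives $A$, and $\delta_i=0$ if the patient receives $B$. The responses are
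$$Y_i=\delta_iX_i^t\gamma_A+(1-\delta_i)X_i^t\gamma_B+\varepsilon_i,\qquad \gamma=(\gamma_A,\gamma_B)\in\mathbb R^{2d}.$$
Let $\Im_n$ be generated by the first $n$ covariates, assignments and responses. The covariate $Z_{n+1}$ is independent of $\Im_n$. The errors have a common law, and $\varepsilon_{n+1}$ is independent of $(\Im_n,Z_{n+1},\delta_{n+1})$. Throughout we assume:

**(C1)** $E\varepsilon=0$, $\sigma^2=E\varepsilon^2>0$ and $E\varepsilon^4<\infty$.

**(C2)** $E|X|^4<\infty$, and there are $C_0,a>0$ such that $\Pr(|u^tX|\le s)\le C_0s^a$ for all unit vectors $u$ and all $s>0$.

Condition (C2) holds, for instance, when $X$ consists of an intercept and a nondegenerate normal vector.

In a pilot stage, the first $m\ge d$ patients receive $A$ and the next $m$ receive $B$. Put
$$N_n=\sum_{i\le n}\delta_i,\qquad \pi_n=N_n/n,\qquad V_{A,n}=\sum_{i\le n}\delta_iX_iX_i^t,$$
and define $V_{B,n}$ likewise. For $n\ge2m$ both matrices are a.s. invertible, and $\hat\gamma_n=(\hat\gamma_{A,n},\hat\gamma_{B,n})$ denotes the least squares estimator. A procedure is specified by its allocation probabilities, for which we write
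$$\varphi_n(z)=\Pr(\delta_{n+1}=1\mid\Im_n,Z_{n+1}=z),\qquad p_n=\Pr(\delta_{n+1}=1\mid\Im_n).$$

**Definition 2.1.** Let $t:\mathbb R^{2d}\to(0,1)$ be continuous. A procedure *has downcrossing $t$* if, for every $n\ge2m$,
$$p_n\ge t(\hat\gamma_n)\ \text{ when }\pi_n<t(\hat\gamma_n),\qquad p_n\le t(\hat\gamma_n)\ \text{ when }\pi_n>t(\hat\gamma_n).$$

These are the inequalities on which the argument of [2] rests. A continuous plug-in rule $\varphi_n(z)=\pi^*(\hat\gamma_n,z)\in(0,1)$ has downcrossing $t(\gamma)=E\pi^*(\gamma,Z)$. Discontinuous corrections towards $t(\hat\gamma_n)$, as in the efficient designs of [7], are also covered.

Finally, for a nondecreasing $\omega:[1,\infty)\to(0,\infty)$, let
$$I(\omega)=\int_1^\infty\frac{r\,dr}{\omega(r)}.$$

## 3. CARA designs that converge

We measure the two tails of a downcrossing by
$$\omega_A(r)=\max_{|g|\le r}\log\frac1{t(g)},\qquad \omega_B(r)=\max_{|g|\le r}\log\frac1{1-t(g)}.$$

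**Theorem 3.1.** *Assume* (C1) *and* (C2), *and consider any procedure with downcrossing $t$ and any $\gamma\in\mathbb R^{2d}$.*

(i) *Almost surely, one of three alternatives occurs: $\pi_n\to0$; $\pi_n\to1$; or*
$$\hat\gamma_n\to\gamma\quad\text{and}\quad\pi_n\to t(\gamma).\tag{3.1}$$

(ii) *If $I(\omega_A)=\infty$, then $\Pr(\pi_n\to0)=0$. If $I(\omega_B)=\infty$, then $\Pr(\pi_n\to1)=0$. In particular,* (3.1) *holds a.s. when both integrals diverge.*

**Proof.** See Appendix A.1. ∎

**Example 3.1.** Let $\varphi_n(z)=H\{f(z)^t(\hat\gamma_{A,n}-\hat\gamma_{B,n})/T\}$, where $T>0$ and $H:\mathbb R\to(0,1)$ is continuous and increasing. Choose $K$ with $\Pr(|X|\le K)\ge1/2$. Then
$$t(g)\ge\tfrac12H(-\sqrt2K|g|/T),$$
and a similar bound holds for $1-t(g)$. Both tail functions are $O(r)$ for the logistic link and $O(r^2)$ for the probit link. Hence (3.1) holds a.s. for these rules, for every $T$ and $\gamma$, without truncating the estimates or the allocation probabilities.

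## 4. CARA designs that starve a treatment

### 4.1. Procedures with a prescribed downcrossing

Consider the model of Example 5.1 in [2]:
$$X=(1,Z)^t,\qquad Z\sim N(0,1),\qquad\gamma_A=(\mu_A,\beta_A)^t,\qquad\gamma_B=(\mu_B,\beta_B)^t.\tag{4.1}$$
Here $\mu_A-\mu_B$ is the average treatment effect.

**Theorem 4.1.** *In model* (4.1), *let $I(\omega)<\infty$, and let $t:\mathbb R^4\to(0,1)$ be continuous with*
$$t(\gamma)\le\exp\{-\omega(\mu_B-\mu_A)\}\qquad\text{whenever }\mu_B-\mu_A\ge1.$$
*Fix $\Delta\in\mathbb R^2$. There is a procedure with $0<\varphi_n(z)<1$ and $p_n=t(\hat\gamma_n)$ for all $n\ge2m$ that has the following property. For every $\gamma$ with $\gamma_A-\gamma_B=\Delta$ and every error law satisfying* (C1), *with positive probability*
$$N_n\to\infty,\qquad\hat\mu_{A,n}-\hat\mu_{B,n}\to-\infty,\qquad\pi_n\to0.$$

**Proof.** See Appendix A.3. ∎

With $\Delta=0$, one procedure fails on the whole null hypothesis. With $\Delta=(1,0)^t$, the starved treatment is the one with the larger mean response for every patient. For targets defined by a link, the two theorems give a complete answer.

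**Corollary 4.1.** *In model* (4.1), *fix an error law satisfying* (C1). *Let $t(\gamma)=H(\mu_A-\mu_B)$, with $H:\mathbb R\to(0,1)$ continuous and nondecreasing. Then $\pi_n\to t(\gamma)$ a.s. for every $\gamma$ and every procedure with downcrossing $t$ if and only if*
$$\int_1^\infty\frac{r\,dr}{-\log H(-r)}=\infty\qquad\text{and}\qquad\int_1^\infty\frac{r\,dr}{-\log\{1-H(r)\}}=\infty.$$

**Proof.** We have $\omega_A(r)=-\log H(-\sqrt2r)$ and $\omega_B(r)=-\log\{1-H(\sqrt2r)\}$, so sufficiency follows from Theorem 3.1. If the first integral is finite, apply Theorem 4.1. If the second is finite, exchange the treatments. ∎

**Example 4.1.** The probit target $\Phi\{(\mu_A-\mu_B)/T\}$ of [3] passes the test. The links $\Phi(x|x|^c)$, $c>0$, fail it, and so does the complementary log-log link $1-\exp(-e^x)$. Failing the test means that some procedure with this downcrossing misses its target, not that every such procedure does.

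### 4.2. Plug-in procedures

The rule behind Theorem 4.1 uses the size and the mean covariate of arm $A$, in addition to $\hat\gamma_n$. One might hope that a fixed smooth function of the estimate and the current covariate would tolerate lighter tails. In general it does not.

**Theorem 4.2.** *Let $X=Z\in\mathbb R^4$ have independent Student components with five degrees of freedom, and let the errors be centred with $1\le|\varepsilon|\le2$. Suppose that $I(\omega)<\infty$. There is a $C^\infty$ function $\pi^*:\mathbb R^4\times\mathbb R^4\to(0,1/2]$ such that:*

(i) *$\pi^*(\theta,z)=1/2$ for $|\theta|\le1$, and $E\pi^*(\theta,Z)\ge\min\{1/2,e^{-\omega(|\theta|)}\}$ for $|\theta|\ge1$;*

(ii) *under the rule $\varphi_n(z)=\pi^*(\hat\gamma_{A,n}-\hat\gamma_{B,n},z)$, we have $\Pr(\pi_n\to0)>0$ whenever $\gamma_A=\gamma_B$.*

**Proof.** See Appendix A.4. ∎

This model satisfies (C1) and (C2). By Theorem 3.1, no such function exists when $I(\omega)=\infty$.

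**Remark 4.1.** The rule in Theorem 4.2 is of the type considered in Example 5.2 of [2]. It is constant in $\pi_n$, its downcrossing is continuous, and its estimator is consistent under i.i.d. sampling. Theorem 5.1 of [2] would therefore give $\pi_n\to1/2$ a.s. The step that fails is in Appendix A.2 of [2], where the estimated downcrossings are taken to have a limit in $(0,1)$. Here they tend to 0, because the estimate leaves every compact set. There is no conflict with [15], where the parameter space is bounded.

## 5. Downcrossing and stochastic regression

The inequality of Lai and Wei [10] gives $|\hat\gamma_n|^2=O(\log n)$ a.s. under every procedure. In our argument this would suffice for tails with $\omega(r)=o(r^2)$, which excludes the probit link. Lemma A.1 sharpens the bound to
$$\sum_j2^{-j}\max_{2m\le n\le\exp(2^j)}|\hat\gamma_n|^2<\infty\qquad\text{a.s.}\tag{5.1}$$
Treatment $A$ can remain starved only if $\omega_A$, evaluated at the running maximum of $|\hat\gamma_n|$, stays above a multiple of $\log n$. This is compatible with (5.1) exactly when $I(\omega_A)<\infty$, which explains the form of the test.

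**Remark 5.1.** With normal errors, the set of parameters in Theorem 4.1 cannot be enlarged to one of positive Lebesgue measure. This follows from the Bayesian argument of Sternby [14] and Rootzén and Sternby [12]. Under a standard normal prior, the posterior mean $\tilde\gamma_{A,n}$ is a convergent martingale, so $\hat\gamma_{A,n}=\tilde\gamma_{A,n}+\sigma^2V_{A,n}^{-1}\tilde\gamma_{A,n}$ is bounded. The same holds for $B$. Then (A.4) below and Theorem 3.1(i) give (3.1) a.s. for almost every $\gamma$. Theorem 4.1 shows that the exceptional set can nevertheless contain the entire hypothesis that the trial is meant to test.

## Appendix

The letters $c,C$ denote positive finite constants, which may be random in almost sure statements. We repeatedly use the martingale strong law [5, Chapter 2]: a locally square integrable martingale $M_n$ converges a.s. on $\{\langle M\rangle_\infty<\infty\}$, and is $o(\langle M\rangle_n^{2/3})$ a.s. on the complement.

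### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Under any procedure,* (5.1) *holds, and a.s.*
$$(\hat\gamma_{A,n}-\gamma_A)^tV_{A,n}(\hat\gamma_{A,n}-\gamma_A)=O(1+\log^+\det V_{A,n})=O(\log n).\tag{A.1}$$
*The same bound holds for $B$.*

**Proof.** The bound (A.1) is due to Lai and Wei [10]. We repeat its proof because we need a by-product. Drop the index $A$ and, for $i>2m$, put
$$x_i=\delta_iX_i,\qquad\theta_i=\hat\gamma_{A,i}-\gamma_A,\qquad h_i=x_i^tV_{i-1}^{-1}x_i,\qquad q_i=x_i^t\theta_{i-1}.$$
With $W_i=\theta_i^tV_i\theta_i$, the least squares recursions are
$$\theta_i-\theta_{i-1}=\frac{V_{i-1}^{-1}x_i(\varepsilon_i-q_i)}{1+h_i},\qquad W_i-W_{i-1}=\varepsilon_i^2-\frac{(\varepsilon_i-q_i)^2}{1+h_i}.$$
Let $T_n=\sum q_i^2/(1+h_i)$, where sums run over $2m<i\le n$. Then
$$W_n+T_n=W_{2m}+\sum\frac{h_i\varepsilon_i^2}{1+h_i}+2\sum\frac{q_i\varepsilon_i}{1+h_i}.$$
The last sum is $o(T_n)+O(1)$. Moreover,
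$$\sum\frac{h_i}{1+h_i}\le\sum\log(1+h_i)=\log\frac{\det V_n}{\det V_{2m}},$$
and the martingale $\sum(\varepsilon_i^2-\sigma^2)h_i/(1+h_i)$ has variation at most a constant times this quantity. Hence $W_n+T_n=O(1+\log^+\det V_n)$. So far only the assumptions on the errors have been used. Since $\operatorname{tr}V_n=O(n)$, we obtain (A.1) and $T_n=O(\log n)$.

Now put $g_i=V_{i-1}^{-1}x_i/\sqrt{1+h_i}$. Since $g_ig_i^t=V_{i-1}^{-1}-V_i^{-1}$, we have $\sum_i|g_i|^2\le\operatorname{tr}V_{2m}^{-1}<\infty$. In
$$\theta_n=\theta_{2m}+\sum\frac{g_i\varepsilon_i}{\sqrt{1+h_i}}-\sum\frac{g_iq_i}{\sqrt{1+h_i}},$$
the first sum therefore converges. Let $n_j=\lfloor\exp(2^j)\rfloor$, and let $G_j^2$ be the sum of $|g_i|^2$ over $n_{j-1}<i\le n_j$. Applying Cauchy–Schwarz to the second sum on each block, with $T_{n_l}\le C2^l$, gives
$$2^{-j/2}\max_{2m\le n\le n_j}|\theta_n|\le C2^{-j/2}+C\sum_{l\le j}2^{-(j-l)/2}G_l.$$
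The last term is the convolution of a summable sequence with a square summable one, so it is square summable. Doing the same for $B$ proves (5.1). ∎

We need two further inequalities. Let $M_n=\sum_{i\le n}(\delta_i-p_{i-1})$, so that
$$M_n^*=\max_{i\le n}|M_i|=o(n^{2/3})\qquad\text{a.s.}\tag{A.2}$$

First, put $\nu=1+2/a$. Suppose that $0\le\varphi\le1$ and $E\varphi(Z)=p$. For a unit vector $u$, (C2) with $s=(p/2C_0)^{1/a}$ gives
$$E\{\varphi(Z)(u^tX)^2\}\ge s^2p/2=cp^\nu.$$
The matrix $V_{A,n}$ differs from its compensator by $o(n^{2/3})$, since $E|X|^4<\infty$. Jensen's inequality and (A.2) now yield
$$\lambda_{\min}(V_{A,n})\ge cn\pi_n^\nu-o(n^{2/3})\qquad\text{a.s.}\tag{A.3}$$

Second, we use the last-passage argument of [2]. If $n_*\ge2m$ and $t(\hat\gamma_i)\ge\tau$ for all $n_*\le i\le n$, then
$$N_n\ge\tau(n-n_*-1)-2M_n^*.\tag{A.4}$$
Indeed, let $l$ be the last $i\in[n_*,n]$ with $\pi_i\ge\tau$, or $l=n_*$ if there is none. Then $N_l\ge\tau(l-n_*)$, and $p_i\ge\tau$ for $l<i\le n$. Summing gives (A.4). Both (A.3) and (A.4) hold for $B$, with $1-\pi_n$, $1-t$ and $n-N_n$ in place of $\pi_n$, $t$ and $N_n$.

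*Part (i).* Let $\eta=1/(4\nu)$, and call $n$ *good* if $\min(\pi_n,1-\pi_n)\ge n^{-\eta}$. Let $\tau>0$ be the minimum of $\min(t,1-t)$ on the closed unit ball about $\gamma$.

If $n$ is good and sufficiently large, (A.3) shows that both information matrices have smallest eigenvalue at least $cn^{3/4}$. These matrices increase with time, so (A.1) gives
$$|\hat\gamma_i-\gamma|^2\le Cn^{-3/4}\log n\le1,\qquad n\le i\le n^2.$$
By (A.4), $\min(\pi_{n^2},1-\pi_{n^2})\ge\tau/2$, and so $n^2$ is good. If there are infinitely many good times, iteration yields $\hat\gamma_n\to\gamma$. Applying (A.4) to both arms, with constants arbitrarily close to $t(\gamma)$ and $1-t(\gamma)$, then gives $\pi_n\to t(\gamma)$.

Suppose instead that there are finitely many good times. Since $|\pi_{n+1}-\pi_n|\le1/(n+1)$, either $\pi_n<n^{-\eta}$ eventually or $1-\pi_n<n^{-\eta}$ eventually. This proves (i). It also shows that, a.s. on $\{\pi_n\to0\}$, we have $\pi_n<n^{-\eta}$ eventually.

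*Part (ii).* Let $R_j=1\vee\max_{2m\le n\le n_j}|\hat\gamma_n|$. Suppose that $\omega_A(R_j)>\eta2^{j-1}$ for all $j\ge j_0$. Then $R_j\to\infty$ and, by (5.1),
$$\int_{R_{j_0}}^\infty\frac{r\,dr}{\omega_A(r)}\le\sum_{j\ge j_0}\frac{R_{j+1}^2}{\eta2^j}<\infty.$$
Thus $I(\omega_A)=\infty$ implies that $\omega_A(R_j)\le\eta2^{j-1}$ for infinitely many $j$. For these $j$, apply (A.4) on $[2m,n_j]$ with $\tau=\exp(-\eta2^{j-1})\sim n_j^{-\eta/2}$. Since $\eta/2<1/3$, we get $\pi_{n_j}\ge n_j^{-\eta}$ infinitely often, which excludes $\pi_n\to0$. The argument for $B$ is the same. ∎

### A.2. Two auxiliary lemmas

The first lemma chooses the speed at which the estimate is driven away.

**Lemma A.2.** *If $I(\omega)<\infty$, there is a nonincreasing $v:[0,\infty)\to(0,1]$ such that $\int_0^\infty v^2<\infty$ and, as $s\to\infty$,*
$$sv(s)\to\infty,\qquad\omega(csv(s))/s\to\infty\quad\text{for every }c>0.$$

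**Proof.** For $j\ge0$ let $r_j=\sup(\{1\}\cup\{r:\omega(r)\le2^j\})$. By Fubini's theorem, $\sum_j2^{-j}(r_j^2-1)\le4I(\omega)$. Choose positive $K_j\uparrow\infty$ with $\sum_j2^{-j}K_j^2r_j^2<\infty$, and set
$$v(s)=\sum_{l\ge j}2^{-l}K_lr_l,\qquad2^j\le s<2^{j+1},$$
with $v(s)=v(1)$ for $s<1$. The sequence
$$2^{j/2}v(2^j)=\sum_{l\ge j}2^{-(l-j)/2}\,2^{-l/2}K_lr_l$$
is square summable, so $\int v^2<\infty$.

Fix $c>0$ and an integer $h\ge0$. For $2^j\le s<2^{j+1}$ we have $sv(s)\ge2^{-h}K_{j+h}r_{j+h}$. Hence $sv(s)\to\infty$, and $csv(s)>r_{j+h}$ for large $j$. It follows that $\omega(csv(s))>2^{j+h}\ge2^{h-1}s$. Finally, multiply $v$ by a constant to make $v\le1$. ∎

The second lemma lets us analyse a trial as if the covariates in arm $A$ could be chosen. Consider a procedure such that, for $n\ge2m$,
$$p_n=t(\hat\gamma_n),\qquad0<\varphi_n(z)<1,\qquad1-\varphi_n(z)\le2(1-p_n).\tag{A.5}$$
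Let $J_n$ be $\Im_n$-measurable sets of positive covariate probability, called *windows*, and let $b_k$ be positive integers. Put
$$\kappa_n=\Pr(Z_{n+1}\in J_n\mid\Im_n,\delta_{n+1}=1).$$
The *steered law* $P'$ is obtained from the law $P$ of the trial by two changes to the transition at step $n+1$, where $k=N_n$:

- If $n\ge2m$ and $n-k<b_k$, the step is conditioned on $\delta_{n+1}=0$. We call it a *waiting step*.
- At every other step, including the pilot, $\delta_{n+1}$ keeps its conditional law. Given $\delta_{n+1}=1$, the covariate is further conditioned to lie in $J_n$.

The errors are generated as before.

**Lemma A.3.** *Assume* (A.5).

(i) *$P'$-a.s., $N_n\to\infty$ and $|\hat\gamma_{B,n}-\gamma_B|=O(b_{k-1}^{-1/3})$, where $k=N_n$.*

(ii) *Suppose that, $P'$-a.s., $p_n\le1/(k^2b_k)$ and $\kappa_n\ge1-k^{-2}$ for all large $n$. Then $P'\ll P$ and $P'(\pi_n\to0)=1$.*

**Proof.** (i) Given $\Im_n$ and $\delta_{n+1}=0$, the covariate has density at most 2 with respect to the law of $Z$. By (C2), the conditional second moment matrix of $X_{n+1}$ is then uniformly positive definite, and its conditional fourth moment is bounded. Write $n_B=n-N_n$. The martingale strong law gives $\lambda_{\min}(V_{B,n})\ge cn_B$ and $\operatorname{tr}V_{B,n}\le Cn_B$ for $n\ge2m$. The first bound in (A.1) remains valid under $P'$, so $|\hat\gamma_{B,n}-\gamma_B|=O(n_B^{-1/3})$.

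If $N_n$ were bounded, then $\hat\gamma_n$ would be bounded, $p_n$ would be bounded away from 0, and there would be finitely many waiting steps. This contradicts the conditional Borel–Cantelli lemma. Finally, $n_B\ge b_{k-1}$ whenever $N_n=k>m$.

(ii) Let $L_n$ be the density of $P'$ with respect to $P$ on $\Im_n$. Along a steered path, it is a product of factors $(1-p_i)^{-1}$ for the waiting steps and $\kappa_i^{-1}$ for the assignments to $A$. Each value of $k$ contributes at most $b_k$ factors of the first kind and one of the second. Hence $\sup_nL_n<\infty$ $P'$-a.s.

The inequality $P'(E\cap\{\sup_nL_n\le K\})\le KP(E)$ holds for $E\in\bigcup_n\Im_n$, and extends to the generated $\sigma$-field by the monotone class theorem. Thus $P'\ll P$. In particular (A.2) holds $P'$-a.s., and $p_n\to0$ gives $\pi_n\to0$. ∎

### A.3. Proof of Theorem 4.1

*The procedure.* Take $v$ from Lemma A.2 and put $v_k=v(\log k)$, so that $\sum_kv_k^2/k<\infty$. At step $n\ge2m$, let $k=N_n$ and let $\bar z_k$ be the mean covariate in arm $A$. Let $\Gamma_n$ be the number
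$$(1,\bar z_k)(\hat\gamma_{A,n}-\hat\gamma_{B,n}-\Delta),$$
truncated to $[-k^{-1/3},k^{-1/3}]$. Let $J_n$ be the interval with centre $\bar z_k-v_k\Gamma_n$ and radius $k^{-2}$, and let $\ell_n$ be its standard normal probability. With $t_n=t(\hat\gamma_n)$, define
$$\varphi_n(z)=\begin{cases}t_n\{k^{-2}+(1-k^{-2})\ell_n^{-1}\mathbf 1_{J_n}(z)\},&\text{if }t_n\le\ell_n/2,\\ t_n,&\text{otherwise.}\end{cases}$$
In the first case $\varphi_n\le1/2$ and $\kappa_n\ge1-k^{-2}$. In both cases (A.5) holds.

*The steered covariates.* Take $b_k=k^2$. In the pilot use the window $[D+1,D+2]$, where
$$D=\sum_{k\ge2}\frac{k^{-1/3}+k^{-2}}{k+1}.$$
All statements below hold $P'$-a.s. Let $z_k$ and $e_k$ be the covariate and error of the $k$th patient in arm $A$. The $e_k$ are i.i.d., because each assignment precedes its error. By the law of the iterated logarithm, their means satisfy $\bar e_k=O(k^{-2/5})$.

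Put $u_k=z_{k+1}-\bar z_k$. For $k\ge m$ we have $|u_k|\le k^{-1/3}+k^{-2}$ and $\bar z_{k+1}-\bar z_k=u_k/(k+1)$. Hence $1\le\bar z_k\le2D+2$.

A least squares line passes through the sample means, so $(1,\bar z_k)(\hat\gamma_{A,n}-\gamma_A)=\bar e_k$. Since $\gamma_A-\gamma_B=\Delta$, Lemma A.3(i) shows that the truncation is eventually inactive and $\Gamma_n=\bar e_k+O(k^{-2/3})$. Therefore
$$u_k=-v_k\bar e_k+O(k^{-2/3}).\tag{A.6}$$

*A quadratic strong law.* As in Lai and Robbins [8], $\sum_{i\le k}\bar e_i^2\sim\sigma^2\log k$. To see this, sum the identity
$$(i+1)\bar e_{i+1}^2-i\bar e_i^2=-\frac i{i+1}\bar e_i^2+\frac{2i}{i+1}\bar e_ie_{i+1}+\frac{e_{i+1}^2}{i+1}.$$
The left side sums to $O(\log\log k)$. The martingale term sums to $o(\sum\bar e_i^2)+O(1)$, and the last term to $(\sigma^2+o(1))\log k$. Since $v_k$ is nonincreasing, summation by parts now gives
$$\sum_kv_k^2\bar e_k^2<\infty,\qquad\sum_{i\le k}v_i\bar e_i^2\ge\frac{\sigma^2}2v_k\log k-C.\tag{A.7}$$

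*Escape of the estimate.* Write $\hat\beta_{A,n}-\beta_A=Q_k/S_k$, where $S_k=\sum_{i\le k}(z_i-\bar z_k)^2$ and $Q_k=\sum_{i\le k}(z_i-\bar z_k)e_i$. Then
$$S_{k+1}-S_k=\frac k{k+1}u_k^2,\qquad Q_{k+1}-Q_k=\frac k{k+1}u_k(e_{k+1}-\bar e_k).$$
By (A.6) and (A.7), $\sum u_k^2<\infty$. Thus $S_k$ has a finite positive limit, and the martingale $\sum\frac k{k+1}u_ke_{k+1}$ converges. Also $\sum k^{-2/3}|\bar e_k|<\infty$, so
$$Q_k\ge\frac12\sum_{i<k}v_i\bar e_i^2-C\ge cv_k\log k-C.$$
Now $\hat\mu_{A,n}-\mu_A=\bar e_k-\bar z_kQ_k/S_k$, with $\bar z_k\ge1$, while $\hat\mu_{B,n}$ is bounded. For large $n$ it follows that
$$\hat\mu_{B,n}-\hat\mu_{A,n}\ge cv(\log k)\log k\to\infty.$$

By Lemma A.2, eventually $t_n\le k^{-4}=1/(k^2b_k)$. The centres of the windows are bounded, so $\ell_n\ge ck^{-2}$, and eventually $t_n\le\ell_n/2$. Lemma A.3(ii) applies. The event in the theorem has $P'$-probability one, and hence positive $P$-probability. ∎

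### A.4. Proof of Theorem 4.2

We use two coordinates of the estimate to make it escape. The other two record the past, so that a function of the estimate alone can select the next window. Put $\Lambda=1000$, $v_k=v(k)$ and $U_k=v_1+\dots+v_k$, with $v$ from Lemma A.2. Since $v_k$ is nonincreasing and square summable, $v_k=o(k^{-1/2})$, and
$$kv_k\le U_k=O(\sqrt k),\qquad U_k\to\infty,\qquad v_{k-1}U_k\to0.\tag{A.8}$$
Steps 1–4 are deterministic. Their estimates are uniform over all error sequences with moduli in $[1,2]$.

*Step 1: a two-dimensional regression.* Consider the design points $(0,1)$ and $\Lambda^i(1,\zeta_i)$, $1\le i\le k$, where $|\zeta_i|\le1$, with errors $e_0,e_1,\dots,e_k$. Put
$$w_k=\sum_{i=1}^k\Lambda^{2i},\qquad\bar\zeta_k=\frac1{w_k}\sum_{i=1}^k\Lambda^{2i}\zeta_i,\qquad\bar u_k=\frac1{w_k}\sum_{i=1}^k\Lambda^ie_i,\qquad D_k=\zeta_{k+1}-\bar\zeta_k.$$
The least squares error is $(\bar u_k-\bar\zeta_kQ_k/S_k,\ Q_k/S_k)$, where $S_1=1$, $Q_1=e_0$ and
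$$S_{k+1}=S_k+\rho_k(\Lambda^kD_k)^2,\qquad Q_{k+1}=Q_k-\rho_k\Lambda^kD_k\,(\Lambda^k\bar u_k-e_{k+1}/\Lambda).\tag{A.9}$$
Here $\rho_k=w_k/(w_k+1)\in[0.99,1]$, and
$$\zeta_{k+1}-\bar\zeta_{k+1}=\rho_k\Lambda^{-2}D_k.\tag{A.10}$$
Since $|\Lambda^k\bar u_k-e_k|\le3/\Lambda$, both $\Lambda^k\bar u_k$ and $\Lambda^k\bar u_k-e_{k+1}/\Lambda$ have the sign of $e_k$ and modulus in $[0.99,2.01]$. The inverse information matrix is
$$P_k=w_k^{-1}(1,0)^t(1,0)+S_k^{-1}(-\bar\zeta_k,1)^t(-\bar\zeta_k,1),\qquad\|P_k\|\le3.\tag{A.11}$$

*Step 2: a nominal design.* Group the patients of arm $A$ in pairs, numbered $k=0,1,\dots$. The nominal covariates of pair $k$ are $(x_k,0)$ followed by $(0,y_k)$, with $x_k,y_k\in\mathbb R^2$ and $x_0=y_0=(0,1)$. The nominal regression therefore splits into two regressions of the kind in Step 1. For $k\ge1$, let $s_k$ be the sign of the error of the first patient in pair $k$.

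In the first block take $x_k=\Lambda^k(1,\zeta_k)$, where $\zeta_1=0$ and
$$\zeta_{k+1}=\bar\zeta_k-s_kv_k\Lambda^{-k}.$$
Then $|\zeta_k|\le1$, and $x_{k+1}$ is determined by $(s_1,\dots,s_k)$. By (A.9), $S_k$ is bounded and $0.98v_k\le Q_{k+1}-Q_k\le2.01v_k$. The error $\vartheta_k\in\mathbb R^2$ of this block after $x_k$ thus satisfies $|\vartheta_k|\asymp U_k$ as $k\to\infty$. From (A.8), (A.10) and (A.11),
$$x_k^t\vartheta_k=\Lambda^k\bar u_k+o(1),\qquad x_{k+1}^t\vartheta_k=\Lambda^{k+1}\bar u_k+o(1),\tag{A.12}$$
$$|P_kx_k|+|P_kx_{k+1}|=O(\Lambda^{-k}+v_{k-1}).\tag{A.13}$$

In the second block take $y_k=\Lambda^k(1,\xi_k)$, where
$$\xi_k=\xi(s_1,\dots,s_k)=\sum_{i=1}^ks_i4^{-i}.$$
Mark the quantities of this block with a prime, and put $g=\Lambda/4=250$. By (A.10) and induction, $4^{k+1}|D_k'|\in[0.99,1.01]$. The increments in (A.9) now grow geometrically and the last one dominates. For large $k$,
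$$0.9\le16g^{-2k}S'_{k+1}\le1.1,\qquad0.9\le4g^{-k}|Q'_{k+1}|\le2.1.$$
The error $\vartheta_k'=(\vartheta'_{k1},\vartheta'_{k2})$ after $y_k$ therefore satisfies $3g^{1-k}\le|\vartheta'_{k2}|\le10g^{1-k}$, and
$$\left|\frac{\vartheta'_{k1}}{\vartheta'_{k2}}+\xi_k\right|\le\frac{|\bar u_k'|}{|\vartheta'_{k2}|}+|\xi_k-\bar\xi_k|\le\frac{4^{-k}}{100},\qquad\|P'_k\|=O(g^{-2k}).\tag{A.14}$$

*Step 3: windows.* Give each patient of pair $k$ the closed ball of radius $\Lambda^{-2k}/200$ about the nominal covariate as a window. Suppose that all covariates in arm $A$ lie in their windows, and stop after either patient of pair $k\ge2$. Let $V,\tilde\theta$ be the actual information matrix and least squares error, and $V^\circ,\theta^\circ$ the nominal ones.

Summing over the windows gives $\|V-V^\circ\|\le1/12$ and $|V\tilde\theta-V^\circ\theta^\circ|\le1/12$. Hence $V$ is invertible, and
$$\tilde\theta-\theta^\circ=(V^\circ)^{-1}r,\qquad|r|\le(1+|\tilde\theta|)/12.$$
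Since $\|(V^\circ)^{-1}\|\le3$, we get $|\tilde\theta|\asymp U_k$ and $|r|=O(U_k)$.

Now let $\theta=(\theta_1,\dots,\theta_4)$ be any vector with $|\theta-\tilde\theta|\le\Lambda^{-2k}$. By (A.8) and (A.13), replacing $\vartheta_k$ with $(\theta_1,\theta_2)$ changes the two quantities in (A.12) by $o(1)$. By (A.14), $(\theta_3,\theta_4)$ differs from its nominal value by
$$O(g^{-2k}U_k+\Lambda^{-2k})=o(\Lambda^{-k}).$$
The ratio $\theta_3/\theta_4$ therefore differs from its nominal value by $o(4^{-k})$.

*Step 4: reading the history from the estimate.* A *state* of level $k$ is a pair $\alpha=(s,i)$, with $s\in\{-1,1\}^k$ and $i\in\{1,2\}$. It means that the signs so far are $s$, and that the last patient in arm $A$ was the $i$th of pair $k$. Arm $A$ then has $N=2k+i$ patients, and $\alpha$ determines the next window $B_\alpha$. Let $K_\alpha$ be the set of all vectors $\theta$ from Step 3 that can arise in state $\alpha$. It is compact, being a continuous image of a compact set of errors, covariates and perturbations.

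We claim that the sets $K_\alpha$ of level at least $k_0$ are pairwise disjoint, if $k_0$ is large. First, the closed intervals with centre $\xi(s)$ and radius $4^{-|s|}/10$ are pairwise disjoint, where $|s|$ is the length of the string. Indeed:

- If $s$ is a proper prefix of another string, the centres are at least $4^{-|s|}/6$ apart, and the radii add up to at most $4^{-|s|}/8$.
- If two strings first differ at position $j$, the centres are at least $\frac43 4^{-j}$ apart, and the radii add up to at most $4^{-j}/5$.

By (A.14) and Step 3, the number $-\theta_3/\theta_4$ therefore identifies the string $s'$ recorded in the second block. This string is $s$ if $i=2$, and is $s$ without its last sign if $i=1$.

The string $s'$ determines $x_{|s'|+1}$, and hence the inner product $F$ of this vector with $(\theta_1,\theta_2)$. By (A.12) and Step 3, $|F|>3$ if $i=2$. If $i=1$, then $1/2<|F|<3$ and $\operatorname{sgn}F=s_k$. So $\theta$ determines $\alpha$, which proves the claim.

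*Step 5: the rule.* There are finitely many states of each level, and $|\theta|\ge cU_k\to\infty$ on $K_\alpha$. The sets $K_\alpha$ of level at least $k_0$ thus form a locally finite family of disjoint compact sets. Choose smooth functions $\chi_\alpha:\mathbb R^4\to[0,1]$ with disjoint supports, equal to 1 on $K_\alpha$ and supported within distance 1 of it.

Choose also smooth $\psi_\alpha:\mathbb R^4\to[0,1]$, supported in $B_\alpha$ and equal to 1 on the concentric ball of half the radius. The covariate density is at least $c(1+|z|)^{-24}$, so $E\psi_\alpha(Z)\ge e^{-Ck}$. Define
$$\phi_\alpha(z)=\Lambda^{-5N}\{\psi_\alpha(z)+N^{-2}E\psi_\alpha(Z)\},\qquad\pi^*(\theta,z)=\frac12+\sum_\alpha\chi_\alpha(\theta)\Big\{\phi_\alpha(z)-\frac12\Big\}.$$
The function $\pi^*$ is smooth and takes values in $(0,1/2]$. On the support of $\chi_\alpha$ we have $E\pi^*(\theta,Z)\ge e^{-Ck}$ and $|\theta|\ge ckv(k)$, with $c,C$ independent of the large number $k_0$. By Lemma A.2, we may take $k_0$ so large that $|\theta|>1$ and $\omega(|\theta|)\ge Ck$ there. Outside these supports $\pi^*=1/2$. This proves (i).

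For (ii), let $\gamma_A=\gamma_B$. Condition (A.5) holds because $0<\pi^*\le1/2$. Steer the trial from its first patient with the windows of Step 3, taking $b_N=\Lambda^{4N}$. In a state of level $k$ we have $N-1\ge2k$, so Lemma A.3(i) gives
$$|\hat\gamma_{B,n}-\gamma_B|=O(\Lambda^{-8k/3})\qquad P'\text{-a.s.}$$
For all large $n$, the difference $\hat\gamma_{A,n}-\hat\gamma_{B,n}$ therefore lies in the set $K_\alpha$ of the current state, and $\varphi_n=\phi_\alpha$. Consequently
$$p_n\le2\Lambda^{-5N}\le\frac1{N^2b_N},\qquad\kappa_n\ge\frac1{1+N^{-2}}\ge1-N^{-2}.$$
Lemma A.3(ii) gives $P(\pi_n\to0)>0$. ∎
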